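\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\begin{frontmatter}
\title{When does MCMC find mixed memberships in categorical data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Grade of Membership (GoM) model is usually fitted by Markov chain Monte Carlo (MCMC), with a Dirichlet prior on the memberships and a uniform prior on the item parameters. This paper determines when that method recovers the memberships of $N$ subjects from $J$ items, for populations that contain pure subjects and for Dirichlet parameters below one. There are two thresholds. The posterior is consistent when $J$ is below $\kappa_c N\log N$ and inconsistent when $J$ is above it. We give the constant $\kappa_c$ and the wrong limit explicitly. The Gibbs sampler has a much larger threshold, of order $N^2$. For $J\le cN^2$, a sampler started from a spectral estimate attains the parametric error rates for exponentially many iterations. For $J\ge CN^2$, it leaves the truth within $O(N)$ iterations, however it is started. Between the two thresholds, the sampler is accurate only because it has not converged.
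\end{abstract}
\begin{keyword}
Categorical data\sep Grade of Membership model\sep Gibbs sampler\sep posterior consistency\sep metastability
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}
Categorical data record the responses of subjects to items, such as respondents to survey questions or individuals at genetic markers. The Grade of Membership (GoM) model \citep{woodbury} explains such data by $K$ latent classes, and allows a subject to belong to several classes with different weights. The usual way to fit it is Bayesian: one puts a Dirichlet prior on the memberships and a uniform prior on the item parameters, and runs Markov chain Monte Carlo (MCMC) \citep{erosheva}. For responses in $\{0,1,2\}$, this is the admixture model of the program STRUCTURE \citep{psd}.

Chen and Gu \citep{chengu} and Qing \citep{qing} developed spectral algorithms as an alternative. A main motivation in \citep{qing} is that MCMC has no theoretical guarantee and behaves poorly on large data. This leaves a basic question about the standard method: does it recover the memberships when the number of subjects $N$ and the number of items $J$ are both large? The question can be asked of the posterior distribution or of the output of the sampler. We show that the two answers differ. Our contributions are as follows.
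\begin{itemize}
\item We find the limit of the posterior. It maximizes an explicit criterion that trades the volume of the fitted simplex against the sparsity of the fitted memberships. This gives a sharp consistency threshold $J=\kappa_cN\log N$. The Dirichlet parameter may be fixed or learned, and the prior of \citep{psd} is covered.
\item We prove a guarantee for MCMC far beyond that threshold. If $J\le c_1N^2$, the Gibbs sampler with a spectral start estimates the memberships with error $O(J^{-1/2})$ and the item parameters with error $O(N^{-1/2})$, at each of its first $e^{cN}$ iterations. When $J$ is at least a large multiple of $N$, the same holds for the data augmentation updates used in practice.
\item We prove that the order $N^2$ cannot be improved for the Gibbs sampler. If $J\ge C_1N^2$, then from any starting value it spends at most $O(N)$ of its first $e^{cJ}$ iterations near the truth.
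\end{itemize}
Table \ref{tab} summarizes these results. To our knowledge, neither threshold was known.

\begin{table}[ht]
\centering
\caption{The three regimes for a fixed Dirichlet parameter $\alpha<1$.}\label{tab}
\begin{tabular}{lll}
\toprule
Number of items & Posterior & Gibbs sampler with a spectral start\\
\midrule
below $\kappa_cN\log N$ & consistent & accurate for $e^{cN}$ iterations\\
between $\kappa_cN\log N$ and $c_1N^2$ & inconsistent & accurate for $e^{cN}$ iterations\\
above $C_1N^2$ & inconsistent & accurate for at most $O(N)$ iterations\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec2} reviews related works. Section \ref{sec3} presents the model and the prior. Section \ref{sec4} describes the algorithms, and Section \ref{sec5} states the theorems. Section \ref{sec6} concludes. The proofs are in the Appendix.

\section{Related works}\label{sec2}
When both dimensions grow, the theory of GoM is most complete for spectral methods. Chen and Gu \citep{chengu} treat binary responses. Qing \citep{qing} treats Binomial responses and gives a per-subject error bound for $J$ of the same order as $N$. Chen, Huang and Gu \citep{chg} give entrywise bounds for unbalanced dimensions and locally dependent responses. Maximum likelihood in the admixture model is studied in \citep{pr,heinzel}. These works do not analyze the posterior or a sampler.

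For the closely related topic models, Nguyen \citep{nguyen} proves posterior contraction, and Nguyen and Ho \citep{nguyenho} obtain sharp estimation rates. Chen, He, Yang and Liang \citep{chyl} show that integrating out the memberships implicitly minimizes the volume of the fitted simplex. In these works the vocabulary is fixed, so the number of parameters describing the classes does not grow. Both of our thresholds are caused by that growth.

The closest earlier work is by Ma and Liu \citep{maliu} on Gaussian factor models. They show that integrating out many diffuse loadings produces a power of a determinant, which can make the posterior inconsistent. They also report that the Gibbs sampler stays near its initial value. Our volume term has the same origin. In GoM it competes with the attraction of pure subjects to the boundary of the simplex, and this competition produces two separate thresholds. The attraction caused by a small Dirichlet parameter is known from overfitted mixtures \citep{rm}. The scale $J\asymp N^2$ is where a bias of order $1/N$ matches a standard error of order $J^{-1/2}$, as in the incidental parameter problem \citep{ns,hn}.

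The idea that a slowly mixing chain can still solve an inference problem is developed in \citep{lmrrw}. Our proofs use the bottleneck argument for Markov chains \citep{lp} and the ascent inequality of the EM algorithm \citep{dlr}.

\section{The Grade of Membership (GoM) model and its posterior}\label{sec3}
Vectors are rows, $X'$ is the transpose of $X$, and $|\cdot|$ is the Euclidean norm. We write $\|X\|$, $\|X\|_F$ and $\sigma_K(X)$ for the spectral norm, the Frobenius norm and the $K$-th singular value. Let $\Delta$ be the probability simplex in $\mathbb{R}^K$, with vertices $e_1,\dots,e_K$. A matrix is \emph{stochastic} if its rows lie in $\Delta$.

Fix integers $K\ge2$ and $M\ge1$. The membership matrix $\Pi$ has rows $\pi_1,\dots,\pi_N\in\Delta$, and the item parameter matrix $\Theta$ has rows $\theta_1,\dots,\theta_J\in[0,1]^K$. The responses are independent, with
\begin{equation}\label{gom}
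R(i,j)\sim\mathrm{Binomial}(M,\pi_i\cdot\theta_j).
\end{equation}
This is the model of \citep{qing}, with $\Theta$ divided by $M$. Subject $i$ is \emph{pure} if $\pi_i$ is a vertex of $\Delta$, and \emph{mixed} otherwise. Throughout, $N\to\infty$, and the following two requirements hold for a constant $c_0>0$.

\begin{assum}\label{A1}
$c_0N\le J\le N^{1/c_0}$.
\end{assum}
\begin{con}\label{C1}
The rows of $\Pi$ are independent draws from a distribution $\sum_kw_k\delta_{e_k}+\mu$, where every $w_k>0$ and $\int\sum_k\log(1/x_k)\,\mu(dx)<\infty$. The rows of $\Theta$ are independent draws from a distribution $\nu$ that has a bounded density and is supported in $[c_0,1-c_0]^K$.
\end{con}
Thus a fraction $w_k$ of the subjects are pure in class $k$. The memberships in the simulations of \citep{qing} have this form, with $w_k=1/4$.

We write $(X,Y)$ for a candidate value of $(\Pi,\Theta)$, with rows $x_i$ and $y_j$. Under the prior, the entries of $Y$ are independent and uniform on $[0,1]$. Independently of $Y$, the matrix $X$ has density
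\[
p(X)=\int\prod_{i=1}^Np_\alpha(x_i)\,\mathcal{H}(d\alpha),\qquad p_\alpha(x)=\frac{\Gamma(K\alpha)}{\Gamma(\alpha)^K}\prod_{k=1}^Kx_k^{\alpha-1}.
\]
Here $\mathcal{H}$ is any fixed distribution on a bounded interval $(0,\bar\alpha]$. Let $\ua\ge0$ be the left end of its support. A point mass gives a fixed $\alpha$. The prior of \citep{psd} takes $\mathcal{H}$ uniform on $(0,10]$, so that $\ua=0$.

We measure the error of a membership matrix by
\[
\err(X)=\min_{\mathcal{P}}\frac{\|X-\Pi\mathcal{P}\|_F}{\sqrt N},
\]
where $\mathcal{P}$ ranges over permutation matrices. ``With high probability'' means with probability tending to one over $(\Pi,\Theta,R)$. Positive constants $c,C$ do not depend on $N$ or $J$, and may change from line to line.

\section{Algorithms}\label{sec4}
\subsection{The Gibbs sampler}
Given $X$, the rows of $Y$ are independent under the posterior, and the same is true with the roles exchanged. One sweep of Algorithm \ref{alg1} therefore consists of $N+J$ draws, each in dimension at most $K$.

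\begin{algorithm}[ht]
\caption{\textbf{Gibbs sampler for GoM}}\label{alg1}
\begin{algorithmic}[1]
\Require $R$, $K$, a fixed $\alpha>0$, and a starting value $X_0\in\Delta^N$.
\For{$t=1,2,\dots$}
\State Draw $Y_t$ from the posterior distribution of $Y$ given $X=X_{t-1}$.
\State Draw $X_t$ from the posterior distribution of $X$ given $Y=Y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Implementations such as \citep{psd,erosheva} use a cheaper update, which we call an \emph{augmentation sweep}. It views $R(i,j)$ as $R(i,j)$ successes and $M-R(i,j)$ failures, and has three steps.
\begin{itemize}
\item Give each success the label $k$ with probability proportional to $X(i,k)Y(j,k)$. Give each failure the label $k$ with probability proportional to $X(i,k)(1-Y(j,k))$.
\item Draw $x_i$ from $\mathrm{Dirichlet}(\alpha+n_{i1},\dots,\alpha+n_{iK})$, where $n_{ik}$ counts the labels $k$ of subject $i$.
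\item Draw $Y(j,k)$ from $\mathrm{Beta}(1+a,1+a')$, where $a$ and $a'$ count the successes and failures of item $j$ with label $k$.
\end{itemize}
Both kinds of sweep leave the posterior invariant.

\subsection{A spectral start}
Algorithm \ref{alg2} is a variant of GoM-SSC in \citep{qing}. It finds the vertices by the successive projection (SP) algorithm \citep{gv} and then averages the rows near each vertex, an idea used for networks in \citep{np}.

\begin{algorithm}[ht]
\caption{\textbf{Spectral start}}\label{alg2}
\begin{algorithmic}[1]
\Require $R$ and $K$.
\State Let $\Xi$ be $\sqrt N$ times the matrix of the top $K$ left singular vectors of $R$, with rows $\xi_i$.
\State Apply SP to the rows of $\Xi$ to get indices $i_1,\dots,i_K$.
\State Let row $k$ of $\hat B$ be the mean of all $\xi_i$ with $|\xi_i-\xi_{i_k}|\le J^{-1/2}\log N$.
\State Let row $i$ of $\hat\Pi$ be the Euclidean projection of $\xi_i\hat B^{-1}$ onto $\Delta$.
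\end{algorithmic}
\end{algorithm}

\begin{lem}\label{Lstart}
Suppose $J\le N^2$. With high probability, there is a permutation matrix $\mathcal{P}$ such that $\|\hat\Pi-\Pi\mathcal{P}\|_F\le C\sqrt{N/J}$ and every row of $\hat\Pi-\Pi\mathcal{P}$ has norm at most $C\sqrt{\log N/J}$.
\end{lem}

\section{Asymptotic consistency}\label{sec5}
We begin with the oracle case in which $\Pi\Theta'$ is known. Its factorizations are the pairs $(\Pi A,\Theta(A')^{-1})$, where $A$ is an invertible stochastic matrix that keeps the item parameters in $[0,1]$. In the limit, $A$ ranges over the compact set
\[
\cF=\{A\text{ stochastic and invertible}:\ \theta(A')^{-1}\in[0,1]^K\text{ for all }\theta\in\mathrm{supp}\,\nu\}.
\]
Row $k$ of $A$ is the membership assigned to the pure subjects of class $k$. The permutation matrices give the right answer, but $\cF$ also contains every stochastic matrix near the identity. The likelihood is the same for all of them, so the prior makes the choice.

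The following heuristic explains the two thresholds. Move the pure subjects of class $k$ a distance $t$ along an edge of $\Delta$. Each item then has more room, which raises the log posterior mass by about $Jt$. Each of those subjects is located to within $J^{-1/2}$, and loses about $(1-\alpha)\log(1+t\sqrt J)$ in log prior mass. The total change is about
\[
Jt-(1-\alpha)w_kN\log(1+t\sqrt J).
\]
The truth $t=0$ stops being the global maximum when $J$ is of order $N\log N$. It remains a local maximum until $J$ is of order $N^2$.

\subsection{The posterior}
Let $\|A_k\|_0$ be the number of nonzero entries in row $k$ of $A$. For $A\in\cF$ and $0\le\kappa<\infty$, set
\[
\Psi_\kappa(A)=\kappa\log\frac1{|\det A|}-\frac{1-\ua}{2}\sum_{k=1}^Kw_k(\|A_k\|_0-1),\qquad\Psi_\infty(A)=\log\frac1{|\det A|}.
\]
Define
\begin{equation}\label{kc}
\kappa_c=\frac{1-\ua}{2}\,\inf_A\frac{\sum_kw_k(\|A_k\|_0-1)}{\log(1/|\det A|)},
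\end{equation}
where the infimum is over all $A\in\cF$ other than permutation matrices. For such $A$, the numerator is at least $\min_kw_k$, and the denominator is positive and bounded. Hence $0<\kappa_c<\infty$ when $\ua<1$.

\begin{thm}\label{T1}
Suppose that $\ua<1$ and $J/(N\log N)\to\kappa\in[0,\infty]$. Let $\cF^*$ be the set of maximizers of $\Psi_\kappa$ on $\cF$. For every $\delta>0$, the posterior probability of
\[
\min_{A\in\cF^*}\Big\{\frac{\|X-\Pi A\|_F}{\sqrt N}+\frac{\|Y-\Theta(A')^{-1}\|_F}{\sqrt J}\Big\}\le\delta
\]
tends to one in probability. In particular:
\begin{itemize}
\item If $\kappa<\kappa_c$, the posterior probability of $\err(X)\le\delta$ tends to one for every $\delta>0$.
\item If $\kappa>\kappa_c$, the posterior probability of $\err(X)\le\delta$ tends to zero for some $\delta>0$.
\end{itemize}
\end{thm}

For example, let $K=2$, $w_1=w_2=1/4$ and $\ua=0$, and let $\nu$ be uniform on $[1/4,3/4]^2$. The segment joining the two class profiles can be extended by half its length at either end. Up to labels, the three candidates are no extension, one full extension and two full extensions. Their values of $\Psi_\kappa$ are $0$, $\kappa\log(3/2)-1/8$ and $\kappa\log2-1/4$. So $\kappa_c=1/(8\log(3/2))\approx0.31$. For $\kappa>1/(8\log(4/3))\approx0.43$, the posterior reports the pure subjects of both classes as mixtures in the ratio $3:1$.

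\begin{rem}\label{repair}
The inconsistency can be removed by changing the prior. Multiplying $p(X)$ by $\det(X'X)^J$ reverses the sign of the determinant term in $\Psi_\kappa$. The posterior is then consistent for every $\kappa\in[0,\infty]$.
\end{rem}

\subsection{The sampler}
In the next two theorems, the probability $1-e^{-cN}$ refers to the sampler's own randomness, given the data.

\begin{thm}\label{T2}
Fix $\alpha\in(0,1)$. There are constants $c_1,c,C>0$ such that the following holds with high probability whenever $J\le c_1N^2$. Run Algorithm \ref{alg1} from the output of Algorithm \ref{alg2}. Then there is a permutation matrix $\mathcal{P}$ such that, with probability at least $1-e^{-cN}$,
\[
\frac{\|X_t-\Pi\mathcal{P}\|_F}{\sqrt N}\le\frac C{\sqrt J}\quad\text{and}\quad\frac{\|Y_t-\Theta\mathcal{P}\|_F}{\sqrt J}\le\frac C{\sqrt N}\qquad\text{for all }1\le t\le e^{cN}.
\]
If also $J\ge CN$, this remains true when every sweep after the first is an augmentation sweep.
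\end{thm}

These are the parametric rates for estimating each matrix when the other is known. For larger $J$, no starting value helps, not even the truth.

\begin{thm}\label{T3}
Fix $\alpha>0$. There are constants $C_1,c,C,\delta>0$ such that the following holds with high probability whenever $J\ge C_1N^2$. Run Algorithm \ref{alg1} from any starting value. With probability at least $1-e^{-cN}$, all times $t\le e^{cJ}$ with $\err(X_t)\le\delta$ lie in a single interval of length $CN$.
\end{thm}

Applying Theorems \ref{T1} and \ref{T2} to the event $\{\err(X)\le C/\sqrt J\}$ gives the following.

\begin{cor}
Fix $\alpha\in(0,1)$, and suppose that $J/(N\log N)\to\kappa>\kappa_c$ and $J\le c_1N^2$. With high probability, for all $t\le e^{cN}$, the law of $X_t$ in Theorem \ref{T2} is at total variation distance $1-o(1)$ from the posterior. This holds even if class labels are ignored.
\end{cor}

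In this regime, replacing the Gibbs sampler by a sampler that reaches the posterior would turn a consistent method into an inconsistent one.

\section{Conclusion}\label{sec6}
We have located the points at which Bayesian GoM analysis stops recovering the memberships. The posterior fails at $J=\kappa_cN\log N$, and the Gibbs sampler fails at $J$ of order $N^2$. Our results assume that $K$ is known and that the response probabilities are bounded away from $0$ and $1$, so they do not cover the sparse regime of \citep{qing}. Theorems \ref{T2} and \ref{T3} take $\alpha$ fixed, and do not determine the constant in front of $N^2$. We have not proved Theorem \ref{T3} for augmentation sweeps.

\appendix
\section{Proofs under GoM}
\subsection{Notation and preliminary lemmas}
Set $s=J^{-1/2}$, $\epsilon=\sqrt{\log N/N}$ and $b=N+J/N$. Let
\[
\ell_{ij}(u)=R(i,j)\log u+(M-R(i,j))\log(1-u),\qquad\ell(X,Y)=\sum_{i,j}\ell_{ij}(x_i\cdot y_j).
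\]
We have $\ell_{ij}''\le-1$ on $(0,1)$, and the first three derivatives of $\ell_{ij}$ are bounded on $[c_0/2,1-c_0/2]$. Write $\ell_{i\cdot}$ for the sum over $j$, as a function of $x_i$. Write $\ell_{\cdot j}$ for the sum over $i$, as a function of $y_j$. They are strongly concave with constants $\sigma_K(Y)^2$ and $\sigma_K(X)^2$. The unnormalized posterior and its marginal are
\[
\bar m(dX,dY)=e^{\ell(X,Y)}p(X)\,dX\,dY,\qquad m(dX)=e^{f(X)}p(X)\,dX,\qquad f(X)=\log\int_{[0,1]^{J\times K}}e^{\ell(X,Y)}dY.
\]
We use three standard facts.
\begin{description}
\item[(F1)] Let $e^{-h}$ be a density on a convex subset of $\mathbb{R}^n$, where $h$ is $\lambda$-strongly convex with minimizer $y^*$. Then $\E|y-y^*|^2\le n/\lambda$, by integration by parts. A $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\lambda t^2/2}$ \citep{ledoux}.
\item[(F2)] Integrating a log-concave function over some of its variables gives a log-concave function \citep{prekopa}.
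\item[(F3)] A centered $\sigma$-sub-Gaussian vector in $\mathbb{R}^n$ has norm at most $C\sigma(\sqrt n+t)$ with probability at least $1-e^{-t^2}$. An $N\times J$ matrix with independent, centered, bounded entries has norm at most $C(\sqrt N+\sqrt J)$ with high probability \citep{vershynin}.
\end{description}

Let $N_k$ be the number of pure subjects in class $k$. Put
\[
Z_{ij}=\ell'_{ij}(\pi_i\cdot\theta_j),\qquad z_j=\sum_iZ_{ij}\pi_i,\qquad H_j=-\sum_i\ell''_{ij}(\pi_i\cdot\theta_j)\pi_i'\pi_i.
\]
Let $\hat Y$ maximize $\ell(\Pi,\cdot)$, and put $\hat Z_{ij}=\ell'_{ij}(\pi_i\cdot\hat y_j)$.

\begin{lem}\label{Ldata}
With high probability, the following hold.
\begin{itemize}
\item[(a)] $N_k=(w_k+o(1))N$, $\sigma_K(\Pi)\ge c\sqrt N$, $\sigma_K(\Theta)\ge c\sqrt J$, and $\sum_{i\text{ mixed}}\sum_k\log(1/\pi_{ik})\le CN$.
\item[(b)] $\|Z\|\le C\sqrt J$, $\max_i|\sum_jZ_{ij}\theta_j|\le C\epsilon J$, $\max_j|z_j|\le C\epsilon N$, and $\sum_j|z_j|^2\le CNJ$.
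\item[(c)] $\max_j|\hat y_j-\theta_j|\le C\epsilon$, $\Pi'\hat Z=0$, $\|\hat Z\|\le C\epsilon\sqrt{NJ}$, and $\|\hat Z\hat Y\|_F^2\le CJb$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) is the law of large numbers. Now condition on $(\Pi,\Theta)$. The $Z_{ij}$ are independent, centered and bounded, so (b) follows from (F3) and the inequalities of Hoeffding and Chebyshev.

Strong concavity gives $|\hat y_j-\theta_j|\le C|z_j|/N\le C\epsilon$. So $\hat y_j$ is an interior maximizer, which means $\Pi'\hat Z=0$. Also $\|\hat Z-Z\|_F\le C\epsilon\sqrt{NJ}$.

For the last bound, put $v_j=z_j(\E H_j)^{-1}$ and $\chi_j=(|z_j|^2+\|H_j-\E H_j\|^2)/N^2$. The score equation reads $0=z_j-(\hat y_j-\theta_j)H_j+O(N|\hat y_j-\theta_j|^2)$. Hence $\hat y_j-\theta_j=v_j+O(\chi_j)$, and
\[
\hat Z_{ij}\hat y_j=Z_{ij}\theta_j+\zeta_{ij}+O(\chi_j),\qquad\zeta_{ij}=Z_{ij}v_j+\ell''_{ij}(\pi_i\cdot\theta_j)(\pi_i\cdot v_j)\theta_j.
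\]
The rows of $Z\Theta$ are independent with fourth moments $O(J^2)$. The $\chi_j$ are independent with $\E\chi_j^2\le C/N^2$. By Chebyshev's inequality, $\|Z\Theta\|_F^2\le CNJ$ and $\sum_j\chi_j\le CJ/N$ with high probability.

The vector $v_j$ is a sum of $N$ independent centered terms of size $O(1/N)$, and only one of them depends on $R(i,j)$. So $|\E\zeta_{ij}|\le C/N$ and $\E|\zeta_{ij}|^2\le C/N$. Independence over $j$ gives $\E\sum_i|\sum_j(\zeta_{ij}-\E\zeta_{ij})|^2\le CJ$, so this sum is at most $NJ$ with high probability. Altogether, $\|\hat Z\hat Y\|_F^2\le C(NJ+J^2/N)=CJb$.
\end{proof}

From now on we work on the event of Lemma \ref{Ldata}. Let $S$ be the $K\times N$ matrix whose $k$-th row averages over the pure subjects of class $k$. Then $S\Pi=I$ and $\|S\|\le C/\sqrt N$. For $X\in\Delta^N$ put
\[
A=A(X)=SX,\qquad U=U(X)=X-\Pi A,\qquad d(X)=\|X-\Pi\|_F/\sqrt N.
\]
The matrix $A$ is stochastic, $SU=0$, and $d(X)\asymp\|A-I\|+\|U\|_F/\sqrt N$. If $SU=0$ and $Y,V$ are any $J\times K$ matrices, then $S(UY'+\Pi V')=V'$. Therefore
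\begin{equation}\label{trans}
\sigma_K(Y)^2\|U\|_F^2+N\|V\|_F^2\le C\|UY'+\Pi V'\|_F^2.
\end{equation}

\begin{lem}\label{Ldir}
Let $u\in\Delta$, and let $a>0$ be fixed.
\begin{itemize}
\item[(a)] For all $\alpha\in(0,\bar\alpha]$, $\int e^{-aJ|x-u|^2}p_\alpha(x)dx\le Cs^{K-1}\prod_l(u_l+s)^{\alpha-1}$.
\item[(b)] For $\alpha$ in a fixed compact subset of $(0,\infty)$ and $0<r\le1$, $\int_{|x-u|\le r}p_\alpha(x)dx\ge cr^{K-1}\prod_l(u_l+r)^{\alpha-1}$.
\item[(c)] Fix $\alpha$. Suppose that $\psi$ has gradient $O(J)$ and Hessian between $-CJI$ and $-cJI$ on $\Delta$. If $x$ has density proportional to $e^{\psi}p_\alpha$, then $\E\exp\{(\max_\Delta\psi-\psi(x))/2\}\le C$.
\end{itemize}
\end{lem}
\begin{proof}
For (b), the ball contains the points $x=(1-r/2)u+rv/2$ with $v\in\Delta$ and $\min_lv_l\ge1/(2K)$. At these points $x_l\asymp u_l+r$.

For (a) and (c), let $v\in[0,1]$ and $g\ge0$ satisfy $gv=0$, and put $r=1/(g+\sqrt J)$. For fixed $a_1,a_2>0$, the substitution $t=v+r\tau$ gives
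\begin{equation}\label{oneD}
\int_{t>0,\ |t-v|\le1/(2K^2)}t^{\alpha-1}e^{-a_1gt-a_2J(t-v)^2}dt\asymp r(v+r)^{\alpha-1}.
\end{equation}
The upper constant is $O(1/\alpha)$ for $\alpha\le\bar\alpha$. Suppose that $u_K$ is the largest coordinate of $u$, and use $x_1,\dots,x_{K-1}$ as coordinates. On the box where $|x_l-u_l|\le1/(2K^2)$ for all $l<K$, we have $x_K\ge1/(2K)$ and $|x-u|^2\asymp\sum_{l<K}(x_l-u_l)^2$. The rest of $\Delta$ contributes at most $e^{-cJ}$. Now (a) follows from \eqref{oneD} with $g=0$, because $\Gamma(K\alpha)/\Gamma(\alpha)^K\le C\alpha^{K-1}$.

For (c), let $u$ maximize $\psi$ and put $h=\psi(u)-\psi$. The optimality conditions give numbers $0\le g_l\le CJ$ with $g_lu_l=0$ and $h(x)-g\cdot x\asymp J|x-u|^2$. By \eqref{oneD}, the integrals of $e^{-h/2}p_\alpha$ and $e^{-h}p_\alpha$ over the box have the same order, which is at least $J^{-C}$. The rest of $\Delta$ is again negligible.
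\end{proof}

Define
\[
q_\alpha(X)=s^{N(K-1)}\prod_{i,l}(x_{il}+s)^{\alpha-1},\qquad\Lambda(A)=\sum_{k,l}N_k\log\frac1{A_{kl}+s}.
\]
If $A$ is stochastic and $\sigma_K(A)\ge c$, its column sums are at least $c$, so $(\pi_iA)_l\ge c\min_k\pi_{ik}$. By Lemma \ref{Ldata}(a),
\begin{equation}\label{qL}
\log q_\alpha(\Pi A)=N(K-1)\log s+(1-\alpha)\Lambda(A)+O(N).
\end{equation}
For any set $\mathcal{A}$ of such matrices and any fixed $a>0$, it follows that
\begin{equation}\label{prior}
\int_{A(X)\in\mathcal{A}}e^{-aJ\|U(X)\|_F^2}p(X)dX\le e^{CN}s^{N(K-1)}\sup_{A\in\mathcal{A}}e^{(1-\ua)\Lambda(A)}.
\end{equation}
To see this, take an $s$-net of $\mathcal{A}$ with at most $J^C\le e^{CN}$ points. If $A(X)$ is within $s$ of a net point $A$, then $J\|X-\Pi A\|_F^2\le2J\|U(X)\|_F^2+CN$. Apply Lemma \ref{Ldir}(a) to each row, use \eqref{qL} and $\Lambda\ge-CN$, and integrate over $\alpha$.

\subsection{Proof of Lemma \ref{Lstart}}
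\begin{proof}
Let $E=R-M\Pi\Theta'$, and let $\hat\Sigma$ be the diagonal matrix of the top $K$ singular values of $R$. By (F3) and Weyl's inequality, these are at least $c\sqrt{NJ}$. We have
\[
\Xi=RR'\Xi\hat\Sigma^{-2}=\Pi B+ER'\Xi\hat\Sigma^{-2},\qquad B=M\Theta'R'\Xi\hat\Sigma^{-2}.
\]
Put $a_i^2=\sum_{h\ne i}(ER')_{ih}^2$. The diagonal entries of $ER'$ are $O(J)$, so
\[
|\xi_i-\pi_iB|\le C|\xi_i|/N+Ca_i/(J\sqrt N).
\]
Hoeffding's inequality gives $\max_ia_i^2\le CNJ\log N$. The off-diagonal entries of $ER'$ have fourth moments $O(J^2)$, and entries with disjoint index pairs are independent. So Chebyshev's inequality gives $\sum_ia_i^2\le CN^2J$. Since $1/N\le s$, we get $\|\Xi-\Pi B\|_F\le Cs\sqrt N$. Hence $\|B\|,\|B^{-1}\|\le C$, and then $\max_i|\xi_i-\pi_iB|\le Cs\sqrt{\log N}$.

By \citep[Theorem 3]{gv}, if $B$ is well conditioned and each row of $\Pi B$ is perturbed by a small amount $\delta$, then SP returns $K$ rows within $C\delta$ of the $K$ rows of $B$. After relabeling, the set averaged in step 3 therefore contains all pure subjects of class $k$. Each of its other members has $|\pi_i-e_k|\le Cs\log N$. By Lemma \ref{Ldata}(a), there are at most $CN/\log N$ such subjects. Thus $\|\hat B-B\|\le Cs$. Projection onto $\Delta$ is a contraction, so row $i$ of $\hat\Pi-\Pi$ has norm at most $C|\xi_i-\pi_iB|+Cs$.
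\end{proof}

\subsection{Proof of Theorem \ref{T1}}
For a large constant $C_0$, let
\[
\cN=\{X\in\Delta^N:\ \max_Y\ell(X,Y)\ge\ell(\Pi,\hat Y)-C_0J\log N\}.
\]
Write $Y(X)$ for a maximizer of $\ell(X,\cdot)$ over $[0,1]^{J\times K}$.

\begin{lem}\label{Lglobal}
The following bounds hold uniformly in $X$.
\begin{itemize}
\item[(a)] If $X\notin\cN$, then $f(X)\le f(\Pi)-(C_0-K)J\log N$.
\item[(b)] If $X\in\cN$, then $\sigma_K(A)\ge c$, $\|U\|_F\le C\epsilon\sqrt N$, $\|Y(X)A'-\Theta\|_F\le C\epsilon\sqrt J$, and
\[
f(X)\le f(\Pi)-J\log|\det A|-cJ\|U\|_F^2+CN+o(J).
\]
\item[(c)] Fix $A\in\cF$. With high probability, every $X\in\Delta^N$ with $\max_i|x_i-\pi_iA|\le s$ satisfies
\[
f(X)\ge f(\Pi)-J\log|\det A|-CN-o(J).
\]
\end{itemize}
\end{lem}
\begin{proof}
Let $\omega_j=\int_{\mathbb{R}^K}e^{-vH_jv'/2}dv\asymp N^{-K/2}$ and $\hat f=\ell(\Pi,\hat Y)+\sum_j\log\omega_j$. We prove (b) and (c) with $\hat f$ in place of $f(\Pi)$. Taking $X=\Pi$ then gives $f(\Pi)=\hat f+O(N)+o(J)$, which yields the stated forms. It also yields (a), since $f(X)\le\max_Y\ell(X,Y)$.

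For (b), put $Y=Y(X)$, $V=YA'-\hat Y$ and $D=XY'-\Pi\hat Y'=UY'+\Pi V'$. Since $\ell_{ij}''\le-1$,
\begin{equation}\label{conc}
\ell(X,Y)-\ell(\Pi,\hat Y)\le\langle\hat Z,D\rangle-\tfrac12\|D\|_F^2.
\end{equation}
The rank of $D$ is at most $2K$, so $\langle\hat Z,D\rangle\le C\epsilon\sqrt{NJ}\|D\|_F$. As $X\in\cN$, this gives $\|D\|_F\le C\epsilon\sqrt{NJ}$. By \eqref{trans}, $\|V\|_F\le C\epsilon\sqrt J$. Hence $\sigma_K(YA')\ge c\sqrt J$, which forces $\sigma_K(A)\ge c$ and $\sigma_K(Y)\ge c\sqrt J$. Then \eqref{trans} gives $\|U\|_F\le C\epsilon\sqrt N$. Since $\Pi'\hat Z=0$,
\[
\langle\hat Z,D\rangle=\langle\hat Z,UA^{-1}(\hat Y+V)'\rangle\le C\sqrt{Jb}\,\|U\|_F+C\epsilon\sqrt{NJ}\,\|U\|_F\|V\|_F.
\]
With \eqref{conc} and \eqref{trans}, we obtain
\begin{equation}\label{profile}
\ell(X,Y)\le\ell(\Pi,\hat Y)+Cb-cJ\|U\|_F^2.
\end{equation}

Put $\tilde x_i=x_iA^{-1}$ and $g_j(y)=\sum_i\ell_{ij}(\tilde x_i\cdot y)$. A change of variables gives
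\begin{equation}\label{jac}
f(X)=-J\log|\det A|+\sum_j\log\int_{[0,1]^KA'}e^{g_j(y)}dy.
\end{equation}
The function $g_j$ is $cN$-strongly concave, and its maximizer on the domain is $\hat y_j+v_j$, where $v_j$ is row $j$ of $V$. So the $j$-th integral is at most $C\omega_je^{\max g_j}$.

For most $j$ the constant can be improved. All but $C\epsilon N$ subjects have $|\tilde x_i-\pi_i|\le\sqrt\epsilon$, and the terms of the other subjects are concave. Hence $-\nabla^2g_j\succeq(1-C\sqrt\epsilon)H_j$ within distance $3\sqrt\epsilon$ of $\theta_j$. All but $C\epsilon J$ items have $|v_j|\le\sqrt\epsilon$. For these items, the integral within $\sqrt\epsilon$ of the maximizer is at most $(1+o(1))\omega_je^{\max g_j}$, and the rest is at most $Ce^{-cN\epsilon}e^{\max g_j}$. Since $\sum_j\max g_j=\ell(X,Y)$ and $b=N+o(J)$, part (b) follows from \eqref{profile}.

For (c), use \eqref{jac} with the given $A$. Now $|\tilde x_i-\pi_i|\le Cs$ for all $i$. Taylor's formula and Lemma \ref{Ldata}(c) give
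\[
\sum_jg_j(\hat y_j)\ge\ell(\Pi,\hat Y)-Cb,\qquad|\nabla g_j(\hat y_j)|\le CNs\le C\sqrt N.
\]
Suppose that the ball of radius $\sqrt\epsilon$ about $\hat y_j$ lies in the domain. On this ball $-\nabla^2g_j\preceq(1+C\sqrt\epsilon)H_j$. By symmetry of the ball, the linear term of $g_j$ can only increase the Gaussian integral. So the $j$-th integral is at least $(1-o(1))\omega_je^{g_j(\hat y_j)}$. Since $\nu$ has a bounded density, with high probability only $C\sqrt\epsilon J$ items remain. For them, the domain still contains $\theta_j$ and a fixed fraction of the ball of radius $\epsilon$ about it. Their integrals are therefore at least $N^{-C}\omega_je^{g_j(\hat y_j)}$. As $\sqrt\epsilon\log N\to0$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{Lglobal}(c) with $A=I$ and Lemma \ref{Ldir}(b) give $\log m(\Delta^N)\ge f(\Pi)-CN\log N-o(J)$. By Lemma \ref{Lglobal}(a), the posterior probability of $\cN$ tends to one if $C_0$ is large.

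Suppose that $\kappa<\infty$, so that $\log J\sim\log N$. For a set $\mathcal{S}\subset\Delta^N$ define
\[
\mathcal{L}(\mathcal{S})=\frac{\log m(\mathcal{S})-f(\Pi)-N(K-1)\log s-(1-\ua)\Lambda(I)}{N\log N}.
\]
For a fixed stochastic matrix $A^*$,
\begin{equation}\label{count}
\Lambda(A^*)-\Lambda(I)=-\tfrac12\log J\sum_kN_k(\|A^*_k\|_0-1)+O(N).
\end{equation}
The right side is also an upper bound for $\Lambda(A)-\Lambda(I)$, uniformly over stochastic $A$ near $A^*$.

\emph{Lower bound.} The function $\Psi_\kappa$ is upper semicontinuous, so $\cF^*$ is nonempty and compact. Take $A^*\in\cF^*$ and $\tau>0$. Restrict $\alpha$ to a compact subset of $(0,\ua+\tau]$ with positive $\mathcal{H}$-mass, and restrict each $x_i$ to the ball of radius $s$ about $\pi_iA^*$. Lemmas \ref{Lglobal}(c) and \ref{Ldir}(b), with \eqref{qL} and \eqref{count}, give $\mathcal{L}(\Delta^N)\ge\max\Psi_\kappa-C\tau-o(1)$.

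\emph{Upper bound.} Let $A^*\notin\cF^*$ be stochastic with $\sigma_K(A^*)\ge c$, and let $\mathcal{A}$ be a small neighborhood of it. If $A^*\in\cF$, then Lemma \ref{Lglobal}(b), \eqref{prior} and \eqref{count} give
\[
\mathcal{L}(\cN\cap\{A(X)\in\mathcal{A}\})\le\Psi_\kappa(A^*)+\tau+o(1).
\]
For small $\tau$ this is below the lower bound. If $A^*\notin\cF$, then with high probability a fixed fraction of the rows of $\Theta(A')^{-1}$ lie at a fixed positive distance from $[0,1]^K$, for all $A\in\mathcal{A}$. By Lemma \ref{Lglobal}(b), the set $\cN\cap\{A(X)\in\mathcal{A}\}$ is then empty.

A finite cover now shows that the distance from $A(X)$ to $\cF^*$ tends to zero under the posterior. If $\kappa=\infty$, divide by $J$ instead of $N\log N$. The prior contributes $O(N\log N)=o(J)$, and the same argument applies.

On $\cN$ we have $\|X-\Pi A\|_F=o(\sqrt N)$ and $\|Y(X)-\Theta(A')^{-1}\|_F=o(\sqrt J)$. Given $X\in\cN$, (F1) gives $\E\|Y-Y(X)\|_F^2\le CJ/N$. This proves the main statement. Finally, $\Psi_\kappa$ vanishes at permutation matrices. By \eqref{kc}, they are the only maximizers if $\kappa<\kappa_c$, and they lie outside the compact set $\cF^*$ if $\kappa>\kappa_c$.
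\end{proof}

For Remark \ref{repair}, note that $\det(X'X)\le C\det(\Pi'\Pi)$ on $\Delta^N$, so the complement of $\cN$ remains negligible. On $\cN$ we have $\det(X'X)=(1+o(1))(\det A)^2\det(\Pi'\Pi)$. The proof above then applies with the determinant term reversed, and only permutation matrices maximize the new criterion.

\subsection{One sweep near the truth}
Fix $\alpha>0$ and a small constant $\eta>0$. Below, a constant that multiplies a power of $\eta$ does not depend on $\eta$. Neither do the constants in the bounds on derivatives of $\ell$. Define
\begin{gather*}
\cX=\{X\in\mathbb{R}^{N\times K}:\max_i|x_i-\pi_i|\le\eta^2\},\qquad\cG=\{X\in\Delta^N:\max_i|x_i-\pi_i|\le\eta^3\},\\
\cY=\{Y:\max_j|y_j-\theta_j|\le\eta\},\qquad\tilde f(X)=\log\int_{\cY}e^{\ell(X,Y)}dY.
\end{gather*}
Let $G(Y)=\nabla_X\ell(X,Y)$. Let $T$ be the $K\times K$ matrix with entries $1/K-1(k=l)$, so that $XT$ points from $X$ toward the center of the simplex. For $X\in\cG$ put
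\[
\cE(X)=f(\Pi)-J\log\det A(X)-f(X).
\]
The next lemma reduces the error $o(J)$ of Lemma \ref{Lglobal} to $O(b)$ near the truth. This precision is what allows us to reach $J$ of order $N^2$.

\begin{lem}\label{Llocal}
For $X\in\cG$, we have $f(X)=\tilde f(X)+o(1)$ and the following.
\begin{itemize}
\item[(a)] If $Y$ is drawn from the posterior given $X$, then $Y\in\cY$ and $\|G(Y)-\nabla\tilde f(X)\|_F\le\sqrt{NJ}$ with probability at least $1-e^{-cN}$.
\item[(b)] $\|\nabla\tilde f(X)\|_F\le C\sqrt{Jb}+CJ\|X-\Pi\|_F$.
\item[(c)] $cJ\|U\|_F^2-Cb\le\cE(X)\le CJ\|U\|_F^2+Cb$.
\item[(d)] $\langle\nabla\tilde f(X),-U\rangle\ge\cE(X)-o(1)$ and $\langle\nabla\tilde f(X),XT\rangle=(K-1)J+o(1)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $X\in\cX$. Within $2\eta$ of $\theta_j$, the Hessian of $\ell_{\cdot j}$ lies between $-CNI$ and $-cNI$. Its gradient at $\theta_j$ is $O(\eta^2N)$, so its maximizer $y_j^*$ is within $\eta/4$ of $\theta_j$. The part of $\int e^{\ell_{\cdot j}}$ farther than $\eta/2$ from $\theta_j$ is therefore a fraction $O(e^{-cN})$ of the whole. Since $Je^{-cN}\to0$, we get $f=\tilde f+o(1)$ on $\cG$. For $X\in\cG$, both $\Pi A$ and $XA^{-1}$ lie in $\cX$, and the change of variables in \eqref{jac} likewise gives
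\begin{equation}\label{gauge}
\cE(X)=\tilde f(\Pi A)-\tilde f(X)+o(1)=\tilde f(\Pi)-\tilde f(\Pi+UA^{-1})+o(1).
\end{equation}

(a) Let $\tilde\E$ denote expectation under the density proportional to $e^{\ell(X,Y)}$ on $\cY$. Then $\nabla\tilde f(X)=\tilde\E G$. The matrix $G$ is a sum of $J$ independent terms, and the $j$-th is a $C\sqrt N$-Lipschitz function of $y_j$. By (F1),
\begin{equation}\label{var}
\tilde\E\|G-\tilde\E G\|_F^2\le CJ\qquad(X\in\cX).
\end{equation}
Moreover $G$ is $C\sqrt{NJ}$-Lipschitz in $Y$. The concentration bound in (F1) now gives (a).

(b) We have $\nabla^2\tilde f=\tilde\E\nabla_X^2\ell+\mathrm{Cov}(G)$. By \eqref{var}, $\|\nabla^2\tilde f\|\le CJ$ on $\cX$. It remains to treat $X=\Pi$. There $\tilde\E|y_j-\hat y_j|^2\le C/N$, and the divergence theorem gives $\tilde\E\nabla\ell_{\cdot j}=O(e^{-cN})$. Expanding $\nabla\ell_{\cdot j}$ about $\hat y_j$ gives $|\tilde\E y_j-\hat y_j|\le C/N$. Hence
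\[
\tilde\E[\ell'_{ij}(\pi_i\cdot y_j)y_j]=\hat Z_{ij}\hat y_j+O(1/N).
\]
By Lemma \ref{Ldata}(c), $\|\nabla\tilde f(\Pi)\|_F\le\|\hat Z\hat Y\|_F+CJ/\sqrt N\le C\sqrt{Jb}$.

(c) At a point of $\cX\times\cY$, the matrix with entries $\ell'_{ij}(x_i\cdot y_j)$ has norm at most $C\eta\sqrt{NJ}$. Take a direction $(W,V)$ with $SW=0$. By \eqref{trans}, the second derivative of $\ell$ in this direction is at most
\[
-\|WY'+XV'\|_F^2+C\eta\sqrt{NJ}\,\|W\|_F\|V\|_F\le-c(J\|W\|_F^2+N\|V\|_F^2).
\]
By (F2), $\tilde f(X)+cJ\|X\|_F^2/2$ is concave on each set $\{X\in\cX:SX=A\}$. Use this with $A=I$, together with the bounds on $\nabla\tilde f(\Pi)$ and $\nabla^2\tilde f$. The second expression in \eqref{gauge} then gives (c).

(d) Concavity along the segment from $X$ to $\Pi A=X-U$, with \eqref{gauge}, gives the first claim. For the second, $\langle G,XT\rangle=\sum_j\nabla\ell_{\cdot j}(y_j)\cdot(y_jT')$. By the divergence theorem, each term has expectation $-\mathrm{tr}\,T+O(e^{-cN})$, and $-\mathrm{tr}\,T=K-1$.
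\end{proof}

By Lemma \ref{Llocal}(c), there is a constant $C_2$ such that $e(X):=\cE(X)+C_2b\asymp J\|U\|_F^2+b$ on $\cG$.

\begin{lem}\label{Lsweep}
Let $X^+$ be obtained from $X\in\Delta^N$ by one sweep of Algorithm \ref{alg1}, and put $W=X^+-X$. Suppose that $d(X)\le\delta$ for a constant $\delta\le\eta^4$. With probability at least $1-e^{-c_\delta N}$, we have $\max_i|x_i^+-\pi_i|\le C\delta$, and hence $X^+\in\cG$. If $X\in\cG$, we have in addition
\begin{align}
f(X^+)-f(X)&\ge c\big(J\|W\|_F^2+J\|U\|_F^2+J/N\big)-CN,\label{ascent}\\
e(X^+)+cJ\|W\|_F^2&\le(1-c)e(X)+Cb.\label{contract}
\end{align}
Only $c_\delta$ depends on $\delta$.
\end{lem}
\begin{proof}
Every event named in this proof fails with probability at most $e^{-c_\delta N}$. Let $Y$ be the item matrix drawn in the sweep. Since $x\cdot\theta_j\in[c_0,1-c_0]$ for all $x\in\Delta$, we have $\nabla\ell_{\cdot j}(\theta_j)=z_j+O(Nd(X))$. So the maximizer of $\ell_{\cdot j}$ satisfies
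\begin{equation}\label{mode}
|y_j^*-\theta_j|\le C(|z_j|/N+d(X)).
\end{equation}
By (F1), $\max_j|y_j-\theta_j|\le C\delta$. For such $Y$, the Hessian of $\ell_{i\cdot}$ lies between $-CJI$ and $-cJI$ on $\Delta$, and its gradient at $\pi_i$ is $O(\delta J)$. Its maximizer $x_i^*$ on $\Delta$ is thus within $C\delta$ of $\pi_i$. Given $Y$, the variables
\[
h_i=\ell_{i\cdot}(x_i^*)-\ell_{i\cdot}(x_i^+)\ge cJ|x_i^+-x_i^*|^2
\]
are independent, and $\E e^{h_i/2}\le C$ by Lemma \ref{Ldir}(c). Markov's inequality gives $\max_i|x_i^+-x_i^*|\le\delta$ and $\sum_ih_i\le CN$. This proves the first claim.

Now let $X\in\cG$, and assume the event of Lemma \ref{Llocal}(a). Put $\gamma=\ell(X^*,Y)-\ell(X,Y)$, so that $\gamma\ge cJ\|X^*-X\|_F^2$. Then
\[
\ell(X^+,Y)-\ell(X,Y)\ge\gamma-CN,\qquad J\|W\|_F^2\le C(\gamma+N).
\]
The Hessian $\nabla_X^2\ell$ varies by at most $C\eta J$ over $\cG\times\cY$. By Jensen's inequality, $\tilde f(X^+)-\tilde f(X)$ is at least the $\tilde\E$-mean of $\ell(X^+,\cdot)-\ell(X,\cdot)$. Comparing this mean with the value at $Y$ gives
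\begin{equation}\label{half}
f(X^+)-f(X)\ge\gamma-CN-\sqrt{NJ}\,\|W\|_F-C\eta J\|W\|_F^2\ge\gamma/2-CN,
\end{equation}
because $\eta$ is small.

It remains to bound $\gamma$ from below. For any $D$ with $X+D\in\Delta^N$,
\[
\gamma\ge\langle G(Y),D\rangle-CJ\|D\|_F^2\ge\langle\nabla\tilde f(X),D\rangle-CJ\|D\|_F^2-N.
\]
Let $\tau$ be a small constant. The choice $D=-\tau U$ is allowed because $A$ is stochastic, and $D=\tau XT/N$ is also allowed. By Lemma \ref{Llocal}(c) and (d), these two choices give
\[
\gamma\ge cJ\|U\|_F^2-Cb\qquad\text{and}\qquad\gamma\ge cJ/N-CN.
\]
A convex combination with a small weight on the first bound gives $\gamma\ge c(J\|U\|_F^2+J/N)-CN$. With \eqref{half}, this proves \eqref{ascent}.

Finally, $J|\log\det A(X^+)-\log\det A(X)|\le CJ\|W\|_F/\sqrt N$. This is at most $C'J/N$ plus an arbitrarily small multiple of $J\|W\|_F^2$. Hence \eqref{ascent} implies \eqref{contract}.
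\end{proof}

We also need a bound that holds at all later times. Start a sweep of Algorithm \ref{alg1} at $X_0$, and let $\mathcal{D}$ be a set of item matrices such that
\[
\int e^{\ell(X,Y)-\ell(X_0,Y)}p(X)dX\ge\beta\qquad\text{for all }Y\in\mathcal{D}.
\]
The pair $(X_1,Y_1)$ has density
\[
e^{\ell(X_0,Y)-f(X_0)}\,\frac{e^{\ell(X,Y)}p(X)}{\int e^{\ell(\tilde X,Y)}p(\tilde X)d\tilde X}.
\]
For $Y\in\mathcal{D}$, this is at most $\beta^{-1}e^{-f(X_0)}$ times the density of $\bar m$. Sweeps of either kind preserve $\bar m$, so
\begin{equation}\label{dom}
\mathbb{P}\big(Y_1\in\mathcal{D},\ (X_t,Y_t)\in\cdot\,\big)\le\beta^{-1}e^{-f(X_0)}\,\bar m(\cdot)\qquad\text{for all }t\ge1.
\end{equation}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}
Let $L$ be a large constant, chosen last, and put $r=Ls$ and $c_1=L^{-2}$. Then $Jr\le N$ and $b\le2N$. In Steps 1 to 4, the constants do not depend on $L$. By Lemma \ref{Lstart}, after relabeling, $X_0\in\cG$ and $d(X_0)\le Cs\le r$. Put $m_0=e^{f(\Pi)}q_\alpha(\Pi)$.

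\emph{Step 1: the start.} Lemma \ref{Llocal}(c) and $\det A\le1$ give $f(X_0)\ge f(\Pi)-CN$. Let $\mathcal{D}$ be the event of Lemma \ref{Llocal}(a) for $X_0$. On $\mathcal{D}$ we have $\|G(Y)\|_F\le C\sqrt{NJ}$. So moving each row of $X_0$ by at most $s$ lowers $\ell$ by at most $CN$. By Lemma \ref{Ldir}(b), we may take $\beta=e^{-CN}q_\alpha(X_0)$. The function $\log q_\alpha$ is $C\sqrt{NJ}$-Lipschitz, so $q_\alpha(X_0)\ge e^{-CN}q_\alpha(\Pi)$. Thus \eqref{dom} becomes
\begin{equation}\label{warm}
\mathbb{P}\big(Y_1\in\mathcal{D},\ (X_t,Y_t)\in\cdot\,\big)\le e^{CN}\,\bar m(\cdot)/m_0.
\end{equation}

\emph{Step 2: the bottleneck.} For a constant $C_3$, let $\mathcal{B}=\{X\in\cG:r<d(X)\le C_3r\}$. If $X\in\cG$ and $d(X)\le C_3r$, then $-J\log\det A\le CJr\le CN$. Hence
\[
f(X)\le f(\Pi)+CN-cJ\|U\|_F^2,\qquad\Lambda(A)\le\Lambda(I)+CN.
\]
If $X\in\mathcal{B}$, then either $J\|U\|_F^2\ge cL^2N$, or some off-diagonal entry of the stochastic matrix $A$ is at least $cr$. In the second case, $\Lambda(A)\le\Lambda(I)+CN-cN\log L$. Since $\alpha<1$, \eqref{prior} and \eqref{qL} give
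\begin{equation}\label{neck}
m(\cG\cap\{d\le r\})\le e^{CN}m_0,\qquad m(\mathcal{B})\le e^{CN}L^{-cN}m_0.
\end{equation}

\emph{Step 3: Algorithm \ref{alg1}.} Suppose that $X_t\in\cG$ and $d(X_t)\le r$. Then $e(X_t)\le CNJr^2$. By Lemma \ref{Lsweep}, with probability at least $1-e^{-cN}$ we have $X_{t+1}\in\cG$ and $\|X_{t+1}-X_t\|_F\le Cr\sqrt N$. For a suitable $C_3$, the chain can then leave $\cG\cap\{d\le r\}$ only by entering $\mathcal{B}$. By \eqref{warm} and \eqref{neck}, $\mathbb{P}(Y_1\in\mathcal{D},X_t\in\mathcal{B})\le e^{-N}$ when $L$ is large. A union bound over $t\le e^{c'N}$, with $c'$ small, proves the claim for $X_t$.

\emph{Step 4: augmentation sweeps.} If $J/N$ is large enough in terms of $L$, then $\{d\le C_3r\}\subset\cG$. Fix $X$ with $d(X)\le r$, draw $Y$ from the posterior given $X$, and apply an augmentation sweep. A direct calculation gives, for the count vector $n_i=(n_{i1},\dots,n_{iK})$,
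\[
\E[n_i\mid Y]-MJx_i=\sum_j\phi_{ij}(y_j),\qquad\phi_{ij}(y)=\ell'_{ij}(x_i\cdot y)\,y\,(\mathrm{diag}(x_i)-x_i'x_i).
\]
Each $\phi_{ij}$ is bounded on the whole cube, being a difference of expected counts. It is also Lipschitz within $\eta$ of $\theta_j$. Let $\Phi_j(y)$ have rows $\phi_{ij}(y)$, and let $n$ have rows $n_i$. Up to a term of norm $O(\sqrt N/J)$, the step $X^+-X$ equals
\[
\frac{\sum_j\E\Phi_j}{MJ}+\frac{\sum_j(\Phi_j-\E\Phi_j)}{MJ}+\frac{n-\E[n\mid Y]}{MJ}+\big(X^+-\E[X^+\mid n]\big).
\]
The first term has norm at most $C\|\nabla\tilde f(X)\|_F/J+O(e^{-cN})\le Cr\sqrt N$, by Lemma \ref{Llocal}(b). Each of the other three is $Cs$-sub-Gaussian:
\begin{itemize}
\item The $\Phi_j$ are independent, and $\|\Phi_j(y_j)-\Phi_j(y_j^*)\|_F\le C\sqrt N|y_j-y_j^*|$. The right side is $C$-sub-Gaussian by (F1).
\item Given $Y$, the labels are independent, so Hoeffding's lemma applies to the third term.
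\item Given $n$, the rows of $X^+$ are independent and have Beta coordinates. A $\mathrm{Beta}(a,a')$ variable is sub-Gaussian with variance proxy $1/(4(a+a'+1))$ \citep{marchal}, and here $a+a'\ge J$.
\end{itemize}
By (F3), for a suitable $C_3$, we have $d(X^+)>C_3r$ with probability at most $3e^{-L^2N}$. Now use \eqref{warm} and \eqref{neck}. On $\{Y_1\in\mathcal{D}\}$, a given augmentation sweep leaves $\{d\le r\}$ with probability at most $e^{CN}(L^{-cN}+3e^{-L^2N})\le e^{-N}$. The first sweep is covered by Step 3, and a union bound again proves the claim for $X_t$.

\emph{Step 5: item parameters.} Let $d(X)\le r$, and draw $Y$ from the posterior given $X$. By \eqref{mode}, Lemma \ref{Ldata}(b) and (F1), $\|Y-\Theta\|_F\le C\sqrt{J/N}$ except with probability $e^{-J}$. For Algorithm \ref{alg1}, this applies directly to $Y_t$. For augmentation sweeps, \eqref{warm} and \eqref{neck} multiply the failure probability by $e^{CN}$, which is harmless when $J/N$ is large. A last union bound completes the proof.
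\end{proof}

\subsection{Proof of Theorem \ref{T3}}
\begin{proof}
Choose $C_1\ge1$ so large that the right side of \eqref{ascent} is at least $cJ/N$ for some $c>0$. Note that $b\le2J/N$. Let $\delta$ be a small constant, chosen last. Only the exponents in the failure probabilities depend on it.

Wait for the first time at which $\err(X_t)\le\delta$. If there is none, we are done. The sampler commutes with permutations of the classes, so we may assume that $d(X_t)\le\delta$. By Lemma \ref{Lsweep}, the next state lies in $\cG$ and has $d\le C\delta$. Rename that state $X_0$. We will apply Lemma \ref{Lsweep} to $O(N)$ further sweeps, so its conclusions hold in all of them with probability at least $1-e^{-cN}$.

\emph{Step 1: the chain leaves.} As long as $d(X_t)\le\eta^4$, inequality \eqref{contract} gives
\[
e(X_t)\le C(1-c)^t\delta^2NJ+CJ/N,\qquad\frac{\|X_{t+1}-X_t\|_F}{\sqrt N}\le C(1-c)^{t/2}\delta+\frac CN.
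\]
Up to time $t_0=\lceil C\log N\rceil$, we therefore have $d(X_t)\le C\delta+o(1)<\eta^4/2$. From time $t_0$ on, as long as $d(X_t)\le\eta^4$, each sweep changes $d$ by $O(1/N)$, and
\begin{equation}\label{level}
\frac{\|U(X_t)\|_F}{\sqrt N}\le\frac CN,\qquad f(X_t)=f(\Pi)-J\log\det A(X_t)+O(J/N).
\end{equation}
So $f(X_t)$ stays in an interval of length $CJ$, while it rises by at least $cJ/N$ in each sweep. Hence there is a first time $t_1\le CN$ at which $d(X_{t_1})>\eta^4/2$.

At that time $d(X_{t_1})\le\eta^4$, and $A=A(X_{t_1})$ satisfies $\|A-I\|\asymp\eta^4$. Since $A$ is stochastic,
\[
\log\det A=-\sum_{k\ne l}A_{kl}+O(\|A-I\|^2)\le-c\|A-I\|.
\]
By \eqref{level}, $f(X_{t_1})\ge f(\Pi)+c_2J$, where $c_2>0$ does not depend on $\delta$.

\emph{Step 2: the chain does not return.} Apply \eqref{dom} from time $t_1$ with $\mathcal{D}=\cY$. This event has probability at least $1-e^{-cN}$, by Lemma \ref{Llocal}(a). For $Y\in\cY$, moving each row of $X_{t_1}$ by at most $1/J$ changes $\ell$ by $O(N)$. By Lemma \ref{Ldir}(b), we may take $\beta=J^{-CN}=e^{-o(J)}$.

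If $\err(X)\le\delta$, then $|\det A(X)|\ge1-C\delta$. Lemma \ref{Lglobal}(a) and (b) give
\[
m(\err\le\delta)\le\exp\{f(\Pi)+C\delta J+o(J)\}.
\]
Choose $\delta$ with $C\delta\le c_2/4$. On the event $Y_{t_1+1}\in\cY$, each later iterate has $\err\le\delta$ with probability at most $e^{-c_2J/2}$. A union bound over $e^{c_2J/4}$ iterates completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{woodbury} M. A. Woodbury, J. Clive, A. Garson, Mathematical typology: a grade of membership technique for obtaining disease definition, Computers and Biomedical Research 11 (1978) 277--298.
\bibitem{erosheva} E. A. Erosheva, S. E. Fienberg, C. Joutard, Describing disability through individual-level mixture models for multivariate binary data, Annals of Applied Statistics 1 (2007) 502--537.
\bibitem{psd} J. K. Pritchard, M. Stephens, P. Donnelly, Inference of population structure using multilocus genotype data, Genetics 155 (2000) 945--959.
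\bibitem{chengu} L. Chen, Y. Gu, A spectral method for identifiable grade of membership analysis with binary responses, Psychometrika 89 (2024) 626--657.
\bibitem{qing} H. Qing, Finding mixed memberships in categorical data, arXiv:2312.01565.
\bibitem{chg} L. Chen, C. Huang, Y. Gu, Generalized grade-of-membership estimation for high-dimensional locally dependent data, arXiv:2412.19796.
\bibitem{pr} P. Pfaffelhuber, A. Rohde, A central limit theorem concerning uncertainty in estimates of individual admixture, arXiv:2110.08348.
\bibitem{heinzel} C. S. Heinzel, Consistency and central limit results for the maximum likelihood estimator in the admixture model, arXiv:2507.19564.
\bibitem{nguyen} X. Nguyen, Posterior contraction of the population polytope in finite admixture models, Bernoulli 21 (2015) 618--646.
\bibitem{nguyenho} V. Nguyen, N. Ho, The geometry of identifiability and recovery in categorical admixture models, arXiv:2612.41741.
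\bibitem{chyl} Y. Chen, S. He, Y. Yang, F. Liang, Learning topic models: identifiability and finite-sample analysis, arXiv:2110.04232.
\bibitem{maliu} Y. Ma, J. S. Liu, On posterior consistency of Bayesian factor models in high dimensions, arXiv:2006.01055.
\bibitem{rm} J. Rousseau, K. Mengersen, Asymptotic behaviour of the posterior distribution in overfitted mixture models, Journal of the Royal Statistical Society B 73 (2011) 689--710.
\bibitem{ns} J. Neyman, E. L. Scott, Consistent estimates based on partially consistent observations, Econometrica 16 (1948) 1--32.
\bibitem{hn} J. Hahn, W. Newey, Jackknife and analytical bias reduction for nonlinear panel models, Econometrica 72 (2004) 1295--1319.
\bibitem{lmrrw} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, in: Proceedings of FOCS, 2024.
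\bibitem{lp} D. A. Levin, Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.
\bibitem{dlr} A. P. Dempster, N. M. Laird, D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, Journal of the Royal Statistical Society B 39 (1977) 1--38.
\bibitem{gv} N. Gillis, S. A. Vavasis, Fast and robust recursive algorithms for separable nonnegative matrix factorization, IEEE Transactions on Pattern Analysis and Machine Intelligence 36 (2014) 698--714.
\bibitem{np} F. Noskov, M. Panov, Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition, arXiv:2307.14530.
\bibitem{ledoux} M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.
\bibitem{prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum 34 (1973) 335--343.
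\bibitem{vershynin} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{marchal} O. Marchal, J. Arbel, On the sub-Gaussianity of the Beta and Dirichlet distributions, Electronic Communications in Probability 22 (2017), no. 54.
\end{thebibliography}
\end{document}
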